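\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\begin{document}

\begin{center}
\textbf{\Large Linearizing quantile regressions:\\[.3em] exact and minimax Bahadur-Kiefer remainders}\\[1.5em]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\quad Fernandes, Guerre and Horta (2021) showed that convolution smoothing brings the quantile regression estimator closer to a sample average. We determine how close it gets, and how close any estimator can get. With $n$ observations and $d=o(n)$ sub-exponential covariates, the Bahadur-Kiefer remainder, scaled by $\sqrt n$ and maximized over quantile levels, has exact order $\sqrt{d[d+\ln(1/\alpha)]/(n\alpha)}$, where $\alpha=h+\sqrt{d/n}$ and $h$ is the bandwidth. We also identify its leading constant. Both results hold simultaneously for all small bandwidths, zero included, and allow higher-order kernels. We then prove a minimax lower bound over all estimators and all influence functions with bounded covariance. If the conditional density has $s$ derivatives and $d$ grows no faster than an explicit power of $n$, the smallest attainable linearization error around the true coefficients has order $\sqrt n\,[d(d+\ln n)/n^2]^{(s+1)/(2s+3)}$. Convolution smoothing attains this rate, logarithm included.

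\medskip
\noindent\textbf{JEL classification numbers}\quad C14, C21\\
\textbf{Keywords}\quad Bahadur-Kiefer representation, convolution smoothing, increasing dimension, minimax lower bound, uniformity in bandwidth.

\section{Introduction}

Inference in quantile regression (QR) usually starts by replacing the estimator of Koenker and Bassett (1978) with a sample average. The error in this step is the Bahadur-Kiefer remainder. Because the check function has a kink, the remainder is large. After scaling by $\sqrt n$, it is roughly $n^{-1/4}$, against $n^{-1/2}$ for a smooth M-estimator.

Fernandes, Guerre and Horta (2021), henceforth FGH, reduce it by convolving the objective function with a kernel of bandwidth $h$. Their Theorem~2 bounds the remainder by $O_p(\sqrt{\ln n/(nh)})$, uniformly in the quantile level and the bandwidth. It requires a fixed number of bounded covariates and $h\gg(\ln n/n)^{1/3}$. The strongest later result for this estimator that we know of is due to He, Pan, Tan and Zhou (2023). For $d$ sub-Gaussian covariates and a nonnegative kernel, they bound the stochastic part of the remainder by a multiple of $(d+t)/\sqrt{nh}$ with probability $1-3e^{-t}$. Their bound concerns one quantile level and one bandwidth $h\gtrsim\sqrt{(d+t)/n}$.

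These are upper bounds for a particular estimator. They do not give the true size of the remainder or show how it changes as the smoothing is removed. Nor do they say whether another estimator could be more linear. This paper answers these questions in three steps.

First, we bound the remainder in finite samples, simultaneously over an interval of quantile levels and over all bandwidths from zero to a constant. The covariates need only be sub-exponential, their number may be a small multiple of $n$, and the kernel may change sign. Second, we find the asymptotic value of the uniform remainder, constant included, for every vanishing bandwidth and every $d=o(n)$. Its order is
\begin{equation}\label{eq:rate}
\varrho_n(h):=\sqrt{\frac{d\,[d+\ln(1/\alpha_n(h))]}{n\,\alpha_n(h)}},\qquad\alpha_n(h):=h+\sqrt{d/n}.
\end{equation}
Third, we show that, once bias is counted, no estimator has a worst-case linearization error of smaller order than suitably smoothed QR. This last result covers fixed dimension and an explicit range of polynomial growth. For fixed $d$ and Lipschitz densities, the optimal error is $n^{-3/10}(\ln n)^{2/5}$, and the bandwidth that attains it lies below the range allowed by FGH.

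Exact laws for the uniform remainder go back to Kiefer (1970) for sample quantiles; see also Deheuvels and Mason (1990) and Einmahl (1996). Xiang (1994) and Ralescu (1997) study smoothed quantiles without covariates. Ahidar-Coutrix (2026) finds exact constants for directional quantiles in fixed dimension. In growing dimension, Belloni, Chernozhukov, Chetverikov and Fern\'andez-Val (2019), Chao, Volgushev and Cheng (2017) and Pan and Zhou (2021) give upper bounds for standard QR. He, Pan, Tan and Zhou (2022) do so for a smoothed censored QR process with bounded covariates. Portnoy (2012) obtains a nearly $n^{-1/2}$ error with an approximation that is not a sample average, so our lower bound does not apply to it. To our knowledge, the exact law for smoothed QR and the minimax bound are new.

The proofs borrow several ideas. To locate the minimizers of a nonconvex smoothed objective, we compare it with the convex unsmoothed one, as FGH do. Conditioning on the observations outside a window is a known device for Kiefer-type laws; see Ahidar-Coutrix (2026) and the references there. Our Gaussian comparison uses the smooth-maximum interpolation of Chernozhukov, Chetverikov and Kato (2013). The lower bound uses a mixture of likelihood ratios, as in Ingster and Suslina (2003). It also averages a derivative over the parameter, in the spirit of the van Trees inequality (Gill and Levit, 1995).

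Section~2 defines the estimator and its remainder. Section~3 states the assumptions and results, and Section~4 concludes. Appendix~A proves the theorems from a few lemmata, which Appendix~B establishes.

\section{Smoothed QR estimation}

We observe $n$ independent copies $(Y_i,X_i)$ of $(Y,X)\in\R\times\R^d$. Their law is $P$, the empirical measure is $P_n$, and $\G:=\sqrt n(P_n-P)$. Let $F(\cdot|x)$ and $f(\cdot|x)$ be the conditional distribution function and density of $Y$. The conditional $\tau$-quantile is $x'\beta(\tau)$ for $\tau$ in $\T=[\underline\tau,\bar\tau]$, where $0<\underline\tau<\bar\tau<1$.

Let $\rho_\tau(u)=u[\tau-\I(u<0)]$ and let $k$ be an even kernel. For $h\ge0$, the estimator $\widehat\beta_h(\tau)$ of FGH is any global minimizer of
\[
\widehat R_h(b;\tau):=\frac1n\sum_{i=1}^n\int\rho_\tau(Y_i-X_i'b+hz)\,k(z)\,dz.
\]
The choice $h=0$ gives standard QR. Put $K_h(y):=\int\I(hz\le y)k(z)\,dz$ and
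\[
\widehat R^{(1)}_h(b;\tau):=\frac1n\sum_{i=1}^nX_i\big[K_h(X_i'b-Y_i)-\tau\big].
\]
This is the gradient of $\widehat R_h$ when $h>0$ and a subgradient when $h=0$.

The population objective is $R_h(b;\tau):=\E[\widehat R_h(b;\tau)-\widehat R_0(0;\tau)]$. We write $R_h^{(1)}$ and $R_h^{(2)}$ for its gradient and Hessian, and $\beta_h(\tau)$ for its minimizer. Let
\[
\widehat S_h(\tau):=\widehat R_h^{(1)}(\beta_h(\tau);\tau),\qquad D_h(\tau):=R_h^{(2)}(\beta_h(\tau);\tau),\qquad D(\tau):=\E[XX'f(X'\beta(\tau)|X)].
\]
The object of study is the Bahadur-Kiefer remainder
\[
\widehat E_h(\tau):=\sqrt n\,\big[\widehat\beta_h(\tau)-\beta_h(\tau)+D_h^{-1}(\tau)\widehat S_h(\tau)\big].
\]
We also need the linear term of standard QR, $\widetilde\delta(\tau):=-D^{-1}(\tau)\widehat S_0(\tau)$. The covariance matrix of $\sqrt n\,\widetilde\delta(\tau)$ is $\Sigma(\tau):=\tau(1-\tau)D^{-1}(\tau)\E[XX']D^{-1}(\tau)$.

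\section{Asymptotic theory}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix. The dimension $d$ and the law $P$ may change with $n$. The kernel, the interval $\T$, and the constants $\kappa\ge1$ and $s\in\{1,2,\dots\}$ below are fixed.

\subsection{Assumptions}

\noindent\textbf{Assumption X}\quad For each unit vector $v$, $\E(v'X)^2\ge1/\kappa$ and $\E\exp(|v'X|/\kappa)\le2$.

\medskip
\noindent\textbf{Assumption Q}\quad For each $x$ in the support of $X$:
\begin{description}
\item[Q1] $F(x'\beta(\tau)|x)=\tau$ and $f(x'\beta(\tau)|x)\ge1/\kappa$ for all $\tau\in\T$.
\item[Q2] $f(\cdot|x)\le\kappa$, and both $f(\cdot|x)$ and its derivative of order $s-1$ are $\kappa$-Lipschitz.
\end{description}

\noindent\textbf{Assumption K}\quad The kernel $k$ is even and of bounded variation, with $\int k=1$, $\int|z^{s+1}k(z)|\,dz<\infty$, and $\int z^jk(z)\,dz=0$ for $j=1,\dots,s$.

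\medskip
The assumptions of FGH imply these.\footnote{Only bounded variation needs a comment. FGH assume that $k^{(2)}$ is bounded and $\int z^2|k(z)|\,dz<\infty$. With $m_j=\int_j^{j+1}|k|$, the Landau interpolation inequality gives $\int_j^{j+1}|k^{(1)}|\le C(m_j+\sqrt{m_j})$. This is summable by Cauchy-Schwarz, since $\sum_jj^2m_j<\infty$.} We drop their requirements that the covariates be bounded and positive and that the kernel be differentiable. We impose no lower limit on the bandwidth. As in FGH, the linear model holds over an interval of levels. For $s\ge2$ the kernel takes negative values, so $\widehat R_h$ need not be convex.

\subsection{Bias and Bahadur-Kiefer representation}

The first result is a finite-sample bound. Its bias statement is the dimension-free form of the order found in Theorem~1 of FGH.

\begin{theorem}\label{th:upper}
Under Assumptions X, Q and K, there are constants $c,C>0$, depending only on $(\kappa,s,k,\T)$, with the following properties. For $(\tau,h)\in\T\times[0,c]$, the minimizer $\beta_h(\tau)$ is unique and $\norm{\beta_h(\tau)-\beta(\tau)}\le Ch^{s+1}$. Let $t\ge0$ and suppose that $r:=\sqrt{(d+t)/n}\le c$. Then, with probability at least $1-Ce^{-t}$, simultaneously for all $(\tau,h)\in\T\times[0,c]$, the function $\widehat R_h(\cdot;\tau)$ attains its minimum and every minimizer satisfies
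\[
\norm{\widehat\beta_h(\tau)-\beta_h(\tau)}\le Cr,\qquad
\norm{\widehat E_h(\tau)}\le C\sqrt{\frac{(d+t)\,[d+t+\ln(1/(h+r))]}{n(h+r)}}.
\]
\end{theorem}

For fixed $d$, the bound is $O_p(\sqrt{\ln(1/h)/(nh)})$ when $h\ge n^{-1/2}$, and $O_p(n^{-1/4}\sqrt{\ln n})$ for smaller $h$. It therefore contains the linear representation in Theorem~2 of FGH. When $d+t\ge\ln n$, it is at most a multiple of $(d+t)/\sqrt{n(h+r)}$. In that case the order that He et al.\ (2023) obtain at one level and one bandwidth holds at all of them at once. The bound applies to any data-driven bandwidth $\widehat h(\tau)\in[0,c]$.

\subsection{Exact size of the remainder}

The remainder is driven by an increment of the score process, of length about $\widetilde\delta(\tau)$. To describe the covariance of such an increment, let
\[
\gamma_h(y,u):=K_h(y+u)-K_h(y),\qquad\omega_h(u):=\int\gamma_h^2(y,u)\,dy,
\]
\[
\Gamma_h(\tau,\delta):=D^{-1}(\tau)\,\E\big[XX'f(X'\beta(\tau)|X)\,\omega_h(X'\delta)\big]\,D^{-1}(\tau).
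\]
The expectation is over $X$ with $\delta$ held fixed. Note that $\omega_0(u)=|u|$, whereas $\omega_h(u)\sim h^{-1}u^2\int k^2$ as $u/h\to0$. Let $q_\alpha(\Gamma)$ be the $(1-\alpha)$-quantile of the norm of a $\mathcal N(0,\Gamma)$ vector. With $\alpha_n(h)$ as in \eqref{eq:rate}, define
\[
\mathcal Q_n(h):=\sup_{\tau\in\T}\;q_{\alpha_n(h)}\big(\Gamma_h(\tau,\widetilde\delta(\tau))\big).
\]

\begin{theorem}\label{th:exact}
Let Assumptions X, Q and K hold, with $d=o(n)$ and $\bar h_n\to0$. For any choice of minimizers,
\[
\sup_{0\le h\le\bar h_n}\left|\frac{\sup_{\tau\in\T}\norm{\widehat E_h(\tau)}}{\mathcal Q_n(h)}-1\right|\xrightarrow{p}0.
\]
Moreover, both $\mathcal Q_n(h)/\varrho_n(h)$ and $\varrho_n(h)/\mathcal Q_n(h)$ are $O_p(1)$ uniformly in $h\in[0,\bar h_n]$.
\end{theorem}

The order in Theorem~\ref{th:upper} is thus exact for every admissible sequence of laws. In particular, smoothing lowers the order of the remainder if and only if $h/\sqrt{d/n}\to\infty$. The Gaussian quantile appears because a short range of levels contains about $1/\alpha_n(h)$ nearly independent increments, while $\widetilde\delta(\tau)$ barely moves over that range.

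The formula simplifies in the main regimes. Let $\Gamma_\infty$ be defined as $\Gamma_h$, with $u^2\int k^2$ in place of $\omega_h(u)$. For a fixed law $P$, let $W$ be the centered Gaussian process on $\T$ with covariance $(\tau\wedge\varsigma-\tau\varsigma)D^{-1}(\tau)\E[XX']D^{-1}(\varsigma)$.

\begin{corollary}\label{cor}
Let Assumptions X, Q and K hold, and let $h=h_n\to0$.
\begin{description}
\item[(a)] If $P$ is fixed and $\sqrt n\,h\to\lambda\in[0,\infty)$, then
\[
\frac{n^{1/4}}{\sqrt{\ln n}}\sup_{\tau\in\T}\norm{\widehat E_h(\tau)}\xrightarrow{d}\sup_{\tau\in\T}\norm{\Gamma_\lambda(\tau,W(\tau))}^{1/2}.
\]
\item[(b)] If $P$ is fixed and $\sqrt n\,h\to\infty$, then
\[
\sqrt{\frac{nh}{2\ln(1/h)}}\sup_{\tau\in\T}\norm{\widehat E_h(\tau)}\xrightarrow{d}\sup_{\tau\in\T}\norm{\Gamma_\infty(\tau,W(\tau))}^{1/2}.
\]
\item[(c)] If $nh^2/d\to\infty$ and $d/\ln(1/h)\to\infty$, then
\[
\sup_{\tau\in\T}\norm{\widehat E_h(\tau)}^2=[1+o_p(1)]\,\frac{\int k^2}{nh}\,\sup_{\tau\in\T}\E\big[f(X'\beta(\tau)|X)\,\norm{D^{-1}(\tau)X}^2\,X'\Sigma(\tau)X\big].
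\]
\end{description}
\end{corollary}

As a check, take $X=1$, $h=0$ and a density equal to one over the relevant range. The limit in (a) is then $\sup_\T|B|^{1/2}$ for a Brownian bridge $B$, which is Kiefer's law restricted to $\T$.

\subsection{Optimal linearization}

A larger bandwidth shrinks $\widehat E_h$ but moves $\beta_h(\tau)$ away from $\beta(\tau)$. To compare estimators fairly, we center all of them at $\beta(\tau)$.

Let $\mathcal P$ be the set of laws that satisfy Assumptions X and Q and have $\sup_\T\norm{\beta(\tau)}\le\kappa$. Call a family of functions $\psi_\tau:\R\times\R^d\to\R^d$ \emph{admissible} for $P$ if $P\psi_\tau=0$ and $\norm{P\psi_\tau\psi_\tau'}\le\kappa_1$ for all $\tau\in\T$. It may depend on $P$ and $n$ in any way. The smallest attainable linearization error is
\[
\mathcal L_n:=\inf_T\;\sup_{P\in\mathcal P}\;\inf_{\psi\text{ admissible}}\Big\{n\,\E\sup_{\tau\in\T}\big\Vert T(\tau)-\beta(\tau)-P_n\psi_\tau\big\Vert^2\Big\}^{1/2},
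\]
where $T$ ranges over all estimators of $\beta(\cdot)$. Put
\[
w_n:=\left[\frac{d(d+\ln n)}{n^2}\right]^{1/(2s+3)}.
\]

\begin{theorem}\label{th:minimax}
Fix a kernel satisfying Assumption K. Let $\kappa$ be large enough given $(s,\T)$, and $\kappa_1$ large enough given $(\kappa,s,k,\T)$. There are constants $c,C>0$ such that, for all large $n$ and all $d$ with $nw_n^{2s+1}\le1$,
\[
c\sqrt n\,w_n^{s+1}\le\mathcal L_n\le C\sqrt n\,w_n^{s+1}.
\]
The upper bound is attained by $\widehat\beta_{w_n}(\tau)$, set to zero if it does not exist or if its norm exceeds $\kappa+1$.
\end{theorem}

The dimension condition holds for fixed $d$, and more generally for $d\le n^\theta$ with $\theta<(2s-1)/(4s+2)$. Setting the estimator to zero serves only to keep its moments finite.

For $s=1$ and fixed $d$, the optimal bandwidth has order $n^{-2/5}(\ln n)^{1/5}$ and $\mathcal L_n\asymp n^{-3/10}(\ln n)^{2/5}$. In the range $h\gg(\ln n/n)^{1/3}$ of FGH, the bias order $\sqrt n\,h^2$ already exceeds $n^{-1/6}$. At a single level, the exponent $3/10$ in the upper bound also follows from He et al.\ (2023). Theorem~\ref{th:minimax} shows that, for the coefficient process, no estimator can improve the exponent, the logarithm or the dependence on $d$.

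The lower bound has a simple source. An estimator with small bias must react to a perturbation of the density within distance $w_n$ of the target quantile. Its influence function must therefore vary on that scale, and it must move when the regression function shifts. The estimator can learn the shift only from the data, and this forces a nonlinear term.

\section{Concluding remarks}

We have found the asymptotic value of the uniform Bahadur-Kiefer remainder of smoothed QR for all vanishing bandwidths and all $d=o(n)$. We have also shown that convolution smoothing is a rate-optimal way to make a QR estimator linear.

Some questions remain. The minimax bound requires $nw_n^{2s+1}\le1$, which keeps the perturbations in the proof contiguous. We do not know the minimax rate in larger dimensions, or the minimax constant. The results concern the Euclidean norm and levels bounded away from zero and one. Finally, Theorem~2 of FGH also establishes uniqueness and continuity of the estimator and a nonlinear expansion based on the sample Hessian. We do not use or extend those statements.

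\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{.3em}
Ahidar-Coutrix, A. (2026). Bahadur-Kiefer theory for the sliced quantile process. arXiv:2612.23403.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Fern\'andez-Val, I. (2019). Conditional quantile processes based on series or many regressors. \emph{Journal of Econometrics} 213, 4--29.

Chao, S.-K., Volgushev, S. and Cheng, G. (2017). Quantile processes for semi and nonparametric regression. \emph{Electronic Journal of Statistics} 11, 3272--3331.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Annals of Statistics} 41, 2786--2819.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Annals of Statistics} 42, 1564--1597.

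Deheuvels, P. and Mason, D.~M. (1990). Bahadur-Kiefer-type processes. \emph{Annals of Probability} 18, 669--697.

Einmahl, J.~H.~J. (1996). A short and elementary proof of the main Bahadur-Kiefer theorem. \emph{Annals of Probability} 24, 526--531.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. \emph{Journal of Business \& Economic Statistics} 39, 338--357. arXiv:1905.08535.

Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. \emph{Bernoulli} 1, 59--79.

He, X., Pan, X., Tan, K.~M. and Zhou, W.-X. (2022). Scalable estimation and inference for censored quantile regression process. \emph{Annals of Statistics} 50, 2899--2924.

He, X., Pan, X., Tan, K.~M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. \emph{Journal of Econometrics} 232, 367--388.

Ingster, Y.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

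Kiefer, J. (1970). Deviations between the sample quantile process and the sample df. In \emph{Nonparametric Techniques in Statistical Inference}, 299--319. Cambridge University Press.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Annals of Probability} 33, 1060--1077.

Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.

Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.

Pan, X. and Zhou, W.-X. (2021). Multiplier bootstrap for quantile regression: non-asymptotic theory under random design. \emph{Information and Inference} 10, 813--861.

Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. \emph{Annals of Statistics} 40, 1714--1736.

Ralescu, S.~S. (1997). A Bahadur-Kiefer law for the Nadaraya empiric-quantile processes. \emph{Theory of Probability and Its Applications} 41, 296--306.

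van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Xiang, X. (1994). Bahadur representation of kernel quantile estimators. \emph{Scandinavian Journal of Statistics} 21, 169--178.
\par\endgroup

\appendix
\section{Proofs of main results}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\kappa,s,k,\T)$ and whose values may change. By Assumption X, each moment of $v'X$ is bounded uniformly over $\norm v\le1$. We write $N(\cdot)$ for covering numbers and $z_\alpha$ for the $(1-\alpha)$-quantile of $\mathcal N(0,1)$. All function classes have finite-dimensional Borel parametrizations, and we follow the usual measurability conventions (van der Vaart and Wellner, 1996). We use three published results.

\begin{description}
\item[(T)] \emph{Talagrand's inequality} (Klein and Rio, 2005). Let $Z=\sup_g\sum_ig(\zeta_i)$, where the $\zeta_i$ are independent, $\E g(\zeta_i)=0$, $|g|\le b$ and $\sum_i\E g^2(\zeta_i)\le\sigma^2$. Then $|Z-\E Z|\le C\sqrt{(\sigma^2+b\,\E Z)x}+Cbx$ with probability at least $1-2e^{-x}$.
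\item[(M)] \emph{A maximal inequality} (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1). Let $|g|\le B$ and $Pg^2\le\sigma^2\le B^2$ on $\mathcal G$. Suppose that $\sup_QN(\epsilon B,\mathcal G,L^2(Q))\le(A_0/\epsilon)^V$ for $\epsilon\in(0,1]$, with $A_0\ge e$ and $V\ge1$. Then $\E\sup_{\mathcal G}|\G g|\le C(\sigma\sqrt{VL}+BVL/\sqrt n)$, where $L=\ln(A_0B/\sigma)$.
\item[(G)] \emph{Gaussian isoperimetry} (Ledoux, 2001, Chapter 2). For an $L$-Lipschitz function of a standard Gaussian vector, the quantiles of orders $1-\alpha$ and $1-\alpha_*$ differ by at most $L|z_\alpha-z_{\alpha_*}|$. In particular, the function is within $L$ of its median in $L^2$.
\end{description}

\subsection{Smoothing bias}

Since $\rho_\tau$ is 1-Lipschitz, for all $b$ and $\tau$,
\begin{equation}\label{eq:close}
|\widehat R_h(b;\tau)-\widehat R_0(b;\tau)|+|R_h(b;\tau)-R_0(b;\tau)|\le Ch.
\end{equation}

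\begin{lemma}\label{l:pop}
There are constants $\nu\in(0,1]$ and $c>0$ such that, for $\tau\in\T$ and $h\in[0,c]$:
\begin{description}
\item[(i)] $x'\beta(\tau)$ for $x$ in the support of $X$, $\beta(\tau)$ and $D(\tau)$ are $C$-Lipschitz in $\tau$, and $\kappa^{-2}\Id\preceq D(\tau)\preceq C\,\Id$;
\item[(ii)] $R_h^{(2)}(b;\tau)$ is $C$-Lipschitz in $b$, and $R_h^{(2)}(b;\tau)\succeq\Id/(2\kappa^2)$ if $\norm{b-\beta(\tau)}\le\nu$;
\item[(iii)] $\beta_h(\tau)$ is unique, $\norm{\beta_h(\tau)-\beta(\tau)}\le Ch^{s+1}\le\min(h,\nu)$, and $\norm{D_h(\tau)-D(\tau)}\le Ch$.
\end{description}
\end{lemma}

\subsection{Bahadur-Kiefer representation}

Let $r=\sqrt{(d+t)/n}$ be below a small constant. A \emph{scale} is a number $a\in\{1,\frac12,\frac14,\dots\}$ with $a\ge r$. The scale of $h$ is the one with $a/2<h+r\le a$. The next lemma treats the cases $h<r$ and $h\ge r$ together.

\begin{lemma}\label{l:inc}
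Let $a$ be a scale and $V\ge1$. Let $h,h_*\ge0$ satisfy $h+r,\,h_*+r\in[a/2,a]$, and let $|u|,|u_*|\le rV$.
\begin{description}
\item[(i)] $|\gamma_h(y,u)|\le C\min(1,Vr/a)$, $\int|\gamma_h(y,u)|\,dy\le CVr$ and $\int|y|\gamma_h^2(y,u)\,dy\le CV^3r^2$. In particular, $\omega_h(u)\le CV^2r^2/a$.
\item[(ii)] If $|y_*|\le\epsilon aV$, $|h-h_*|\le\epsilon a$ and $|u-u_*|\le\epsilon rV$, then
\[
\int[\gamma_h(y,u)-\gamma_{h_*}(y+y_*,u_*)]^2\,dy\le C\sqrt\epsilon\,V^4r^2/a.
\]
\item[(iii)] On all of $[0,\infty)\times\R$, $\omega_h(u)$ is continuous, $\omega_{\lambda h}(\lambda u)=\lambda\omega_h(u)$ for $\lambda>0$, and $cu^2/(h+|u|)\le\omega_h(u)\le C|u|$. The ratio $h\omega_h(u)/u^2$ is at most $\int k^2$ and tends to $\int k^2$ as $u/h\to0$.
\end{description}
\end{lemma}

The variable $U:=F(Y|X)$ is uniform and independent of $X$. Let $\mathcal B_a$ be the set of points within distance $a$ of $\beta(\T)$. Let $I$ range over subintervals of $[0,1]$, possibly empty. For a constant $A$ chosen below and each scale $a$, define
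\begin{align*}
\Phi_0&:=\big\{[K_h(X'b-Y)-\tau]\,\I(U\in I):\ b\in\mathcal B_1,\ h\in[0,1],\ \tau\in\T,\ I\big\},\\
\Phi_a&:=\big\{\gamma_h(X'b-Y,X'\delta)\,\I(U\in I):\ b\in\mathcal B_a,\ \norm\delta\le Ar,\ h\ge0,\ h+r\in[a/2,a],\ I\big\}.
\end{align*}
Put $M:=16\kappa\ln(1/r)$, $\sigma_0=\mu_0=1$ and $H_0=d+t$. For a scale $a$, put
\[
\sigma_a:=r/\sqrt a,\qquad\mu_a:=r/a,\qquad H_a:=d+t+\ln(1/a).
\]
In both cases let $\varrho_a:=\sigma_a\sqrt{H_a}$ and $B_a:=C\mu_aM^2$, with $C$ large. Constants attached to $\Phi_0$ do not depend on $A$; the others may. Since $nr^2\le H_a\le Mnr^2$ and scales are at least $r$,
\begin{equation}\label{eq:small}
MB_a\sqrt{H_a/n}\le Cr^{1/4}\sigma_a,\qquad\sqrt n\,r^2\le(a+r)^{1/2}\varrho_a.
\end{equation}

We measure distances with the seminorm $\norm\phi_X:=\norm{P[XX'\phi^2]}^{1/2}$. Call $\phi,\phi_*\in\Phi_a$ \emph{$\epsilon$-close} if their parameters satisfy
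\[
\norm{b-b_*},\ |h-h_*|,\ |I\triangle I_*|\le\epsilon a\qquad\text{and}\qquad\norm{\delta-\delta_*}\le\epsilon r.
\]
For $\Phi_0$, the first three differences and $|\tau-\tau_*|$ must be at most $\epsilon$. Finally, write $[y]_B$ for $y$ clipped to $[-B,B]$. For $\norm v\le1$ and $\phi\in\Phi_a$, let $\bar g_{v,\phi}:=\big[[v'X]_M\,\phi\big]_{B_a}$.

\begin{lemma}\label{l:trunc}
The event $\mathcal E:=\{\sup_{\norm v\le1}P_n(|v'X|-M)_+\le8\kappa r^2\}$ has probability at least $1-e^{-t}$. For $a=0$ or a scale, $\norm v\le1$ and $\phi\in\Phi_a$, we have $\norm{v'X\phi-\bar g_{v,\phi}}_{L^2(P)}\le Cr^8$. On $\mathcal E$, we also have $|\G(v'X\phi-\bar g_{v,\phi})|\le C\sqrt n\,r^2$.
\end{lemma}

\begin{lemma}\label{l:osc}
Let $a=0$ or a scale, and let $\epsilon\in(0,1]$.
\begin{description}
\item[(i)] $\norm\phi_X\le C\sigma_a$ on $\Phi_a$, and $\norm{\phi-\phi_*}_X\le C\epsilon^{1/4}\sigma_a$ if $\phi$ and $\phi_*$ are $\epsilon$-close.
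\item[(ii)] On $\mathcal E$, outside an event of probability $4e^{-H_a}$, we have $\sup_{\Phi_a}\norm{\G X\phi}\le C\varrho_a$ and
\[
\sup\big\{\norm{\G X(\phi-\phi_*)}:\ \phi,\phi_*\in\Phi_a,\ \norm{\phi-\phi_*}_X\le\epsilon\sigma_a\big\}\le C\big[\sqrt\epsilon+(a+r)^{1/4}\big]\varrho_a.
\]
\end{description}
\end{lemma}

The exceptional probabilities in (ii) add up over all $a$ to at most $12e^{-t}$.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Lemma~\ref{l:pop} gives the statements on $\beta_h$. Work on $\mathcal E$, outside the exceptional events of Lemma~\ref{l:osc}, and suppress $\tau$. The bound for $\Phi_0$ reads
\begin{equation}\label{eq:global}
\norm{\widehat R_h^{(1)}(b)-R_h^{(1)}(b)}\le Cr\qquad(b\in\mathcal B_1,\ h\le1).
\end{equation}
Integrate this along rays from $\beta$ with $h=0$, and use Lemma~\ref{l:pop}(ii). For $\norm{b-\beta}=\nu$ and small $r$,
\[
\widehat R_0(b)-\widehat R_0(\beta)\ge\nu^2/(4\kappa^2)-Cr\nu\ge\nu^2/(8\kappa^2).
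\]
By convexity, the same lower bound holds outside the ball of radius $\nu$. By \eqref{eq:close}, $\widehat R_h(b)>\widehat R_h(\beta)$ for $\norm{b-\beta}\ge\nu$ and small $h$. Hence minimizers exist, and they all lie inside the ball.

If $h>0$, then $\widehat R_h^{(1)}(\widehat\beta_h)=0$. Consider $h=0$. Given the covariates, any $d+1$ responses have a joint density. So almost surely no $b$ fits more than $d$ observations exactly. The subgradient condition and the definition of $\mathcal E$ then give
\begin{equation}\label{eq:foc}
\norm{\widehat R_0^{(1)}(\widehat\beta_0)}\le\sup_{\norm v\le1}\frac1n\sum_{i:\,Y_i=X_i'\widehat\beta_0}|v'X_i|\le\frac{dM}n+8\kappa r^2\le CMr^2.
\end{equation}
In both cases \eqref{eq:global} yields $\norm{R_h^{(1)}(\widehat\beta_h)}\le Cr$. By strong convexity on the ball, $\widehat\delta_h:=\widehat\beta_h-\beta_h$ satisfies $\norm{\widehat\delta_h}\le Cr$. So far we have used only $\Phi_0$. We can therefore choose $A$ such that $Ar$ bounds both $\norm{\widehat\delta_h}$ and $2\kappa^2\sup_{\Phi_0}\norm{(P_n-P)X\phi}$.

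Let $a$ be the scale of $h$. The function $\widehat\phi_{\tau,h}:=\gamma_h(X'\beta_h-Y,X'\widehat\delta_h)$ belongs to $\Phi_a$, and
\[
\widehat R_h^{(1)}(\widehat\beta_h)=\widehat S_h+R_h^{(1)}(\widehat\beta_h)+(P_n-P)X\widehat\phi_{\tau,h},\qquad\norm{R_h^{(1)}(\widehat\beta_h)-D_h\widehat\delta_h}\le Cr^2.
\]
Combine this with \eqref{eq:small} and \eqref{eq:foc}, noting that $a<2r$ when $h=0$. We obtain
\begin{equation}\label{eq:reduction}
\big\Vert\widehat E_h(\tau)+D_h^{-1}(\tau)\,\G X\widehat\phi_{\tau,h}\big\Vert\le Ca^{1/4}\varrho_a.
\end{equation}
Lemma~\ref{l:osc}(ii) now gives $\norm{\widehat E_h(\tau)}\le C\varrho_a$, which is the stated bound.
\end{proof}

\subsection{Exact size of the remainder}

We compare expected maxima with their Gaussian counterparts and then apply concentration. This avoids a central limit theorem in $\R^d$, and so allows any $d=o(n)$.

\begin{lemma}\label{l:comp}
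Let $\xi_1,\dots,\xi_N$ be iid centered vectors in $\R^p$, with $|\xi_{1j}|\le b$ and $N\E\xi_{1j}^2\le\sigma^2$ for all $j$. Let $G$ be centered Gaussian with the covariance of $S=\sum_i\xi_i$. If $L\ge\ln(2p)$ and $b\sqrt L\le\sigma$, then
\[
|\E\max_jS_j-\E\max_jG_j|\le C(b\sigma^2L^2)^{1/3}.
\]
\end{lemma}

\begin{lemma}\label{l:quant}
For $d\times d$ covariance matrices $\Gamma,\Gamma_*$ and $\alpha,\alpha_*\in(0,1/2]$:
\begin{description}
\item[(i)] $|q_\alpha(\Gamma)-q_{\alpha_*}(\Gamma)|\le C\norm\Gamma^{1/2}|\ln(\alpha/\alpha_*)|$;
\item[(ii)] $|q_\alpha(\Gamma)-q_\alpha(\Gamma_*)|\le C\norm{\Gamma-\Gamma_*}^{1/2}\sqrt{d+\ln(1/\alpha)}+C(\norm\Gamma+\norm{\Gamma_*})^{1/2}$;
\item[(iii)] $\max\big\{z_\alpha\norm\Gamma^{1/2},\ \sqrt{\tr\Gamma}-\norm\Gamma^{1/2}\big\}\le q_\alpha(\Gamma)\le\sqrt{\tr\Gamma}+(z_\alpha+1)\norm\Gamma^{1/2}$.
\end{description}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
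Fix $t>0$ and a small $\eta>0$. Only scales $a\le\bar a:=2(\bar h_n+r)$ occur, and $\bar a\to0$. In this proof, constants may depend on $t$ but not on $\eta$. We write $\epsilon_\eta$ for any quantity of the form $C\eta^c$. All bounds hold for $n$ large enough given $(t,\eta)$, uniformly in the scale, so $o(1)$ terms are absorbed in $\epsilon_\eta$. If $h$ has scale $a$, then
\[
\alpha_n(h)\asymp a,\qquad\varrho_n(h)\asymp\varrho_a,\qquad\sigma_a=o(\varrho_a),\qquad\varrho_a/\sqrt n=o(r).
\]
Call \emph{good} the event used for Theorem~\ref{th:upper}, intersected with the events of Lemma~\ref{l:osc}(ii) for the two values of $\epsilon$ needed in Steps 1 and 2. Its complement has probability at most an absolute constant times $e^{-t}$.

\emph{Step 1: freezing the increment.} Split $\T$ into $\lceil1/\eta\rceil$ intervals $I_j$ of equal length, and pick $\tau_j\in I_j$. Let $I_j^+$ be the $\eta$-neighborhood of $I_j$ in $[0,1]$. Its length $p_j$ is of order $\eta$. Define
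\[
\delta_j:=-D^{-1}(\tau_j)\,(P_n-P)\Big\{X\,[K_0(X'\beta(\tau_j)-Y)-\tau_j]\,\I(U\notin I_j^+)\Big\}.
\]
On the good event, $\norm{\delta_j}$ and $\norm{\widetilde\delta(\tau)}$ are at most $Ar$. Let $\tau\in I_j$ and $h\le\bar h_n$. The members of $\Phi_0$ that define $\widehat S_h(\tau)$ and $\widehat S_0(\tau_j)$ are $C\eta$-close. The part of the latter on $\{U\in I_j^+\}$ has seminorm at most $C\sqrt\eta$. Lemma~\ref{l:osc} for $\Phi_0$, Lemma~\ref{l:pop} and Theorem~\ref{th:upper} therefore give
\begin{equation}\label{eq:freeze}
\norm{\widehat\delta_h(\tau)-\delta_j}+\norm{\widetilde\delta(\tau)-\delta_j}\le\epsilon_\eta r\qquad(\tau\in I_j,\ h\le\bar h_n).
\end{equation}

\emph{Step 2: discretization.} Let $\T_{j,a}$ be a grid in $I_j$ with spacing $\eta a$. It has at most $2/a$ points. Let $\mathcal H_a$ be an $\eta a$-net of the bandwidths of scale $a$, with at most $C/\eta$ points. Put
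\[
\phi_{\tau,h,j}:=\gamma_h(X'\beta(\tau)-Y,X'\delta_j)\,\I(|U-\tau|\le a/\eta),\qquad
Z_{j,h}:=\max_{\tau\in\T_{j,a}}\norm{D^{-1}(\tau)\,\G X\phi_{\tau,h,j}}.
\]
Since $|U-\tau|\le\kappa|Y-X'\beta(\tau)|$, the third bound in Lemma~\ref{l:inc}(i) shows that deleting the indicator changes $\phi_{\tau,h,j}$ by at most $C\sqrt\eta\,\sigma_a$ in $\norm\cdot_X$.

Let $h_*\in\mathcal H_a$ and $\tau_*\in\T_{j,a}$ be nearest to $h$ and to $\tau\in I_j$. By \eqref{eq:freeze}, the bias bound and Lemma~\ref{l:osc}(i), we have $\norm{\widehat\phi_{\tau,h}-\phi_{\tau_*,h_*,j}}_X\le\epsilon_\eta\sigma_a$. On the good event, \eqref{eq:reduction} and Lemma~\ref{l:osc}(ii) then yield
\begin{equation}\label{eq:disc}
\Big|\sup_{\tau\in I_j}\norm{\widehat E_h(\tau)}-Z_{j,h_*}\Big|\le\epsilon_\eta\varrho_a.
\end{equation}

Write $\Gamma_{j,h}:=\Gamma_h(\tau_j,\delta_j)$. Lemma~\ref{l:inc}(i) gives $\norm{\Gamma_h(\tau,\delta)}\le C\sigma_a^2$ for $\norm\delta\le Ar$. By Lemma~\ref{l:pop}(i), Lemma~\ref{l:inc}(ii) and \eqref{eq:freeze}, $\norm{\Gamma_h(\tau,\widetilde\delta(\tau))-\Gamma_{j,h_*}}\le\epsilon_\eta\sigma_a^2$ for $\tau\in I_j$. Lemma~\ref{l:quant} turns this into
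\begin{equation}\label{eq:discQ}
\Big|\mathcal Q_n(h)-\max_jq_a(\Gamma_{j,h_*})\Big|\le\epsilon_\eta\varrho_a.
\end{equation}
We also record that, whenever $\norm{\delta_j}\le Ar$,
\begin{equation}\label{eq:cov}
\big\Vert D^{-1}(\tau)\,P[XX'\phi_{\tau,h,j}^2]\,D^{-1}(\tau)-\Gamma_{j,h}\big\Vert\le\epsilon_\eta\sigma_a^2\qquad(\tau\in I_j).
\end{equation}
To see this, delete the indicator and replace $f(X'\beta(\tau)-y|X)$ by $f(X'\beta(\tau)|X)$ in the integral against $\gamma_h^2(y,X'\delta_j)$. The replacement costs $Cr^2=Ca\sigma_a^2$ by Lemma~\ref{l:inc}(i). Then move $\tau$ to $\tau_j$ using Lemma~\ref{l:pop}(i).

It remains to compare $Z_{j,h}$ with $q_a(\Gamma_{j,h})$ for fixed $j$, $a$ and $h\in\mathcal H_a$.

\emph{Step 3: the Gaussian maximum.} Treat $\delta_j$ as a fixed vector of norm at most $Ar$. Let $\mathbb W$ be an isonormal Gaussian process on $L^2(P)$, and set
\[
Z_G:=\max_{\tau\in\T_{j,a}}\norm{D^{-1}(\tau)\,\mathbb W(X\phi_{\tau,h,j})}.
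\]
This is a maximum over $N_1\le2/a$ Gaussian vectors, whose covariances $\Gamma^\tau$ satisfy \eqref{eq:cov}. Some $N_2\ge c\eta^2/a$ of the functions $\phi_{\tau,h,j}$ have disjoint supports, so the corresponding vectors are independent. A union bound and the inequality $(1-1/N_2)^{N_2}<1/2$ place the median of $Z_G$ between
\[
\min_\tau q_{1/N_2}(\Gamma^\tau)\qquad\text{and}\qquad\max_\tau q_{1/(3N_1)}(\Gamma^\tau).
\]
By (G), the mean is within $C\sigma_a$ of the median. Lemma~\ref{l:quant} and $\sigma_a=o(\varrho_a)$ give
\begin{equation}\label{eq:gauss}
|\E Z_G-q_a(\Gamma_{j,h})|\le\epsilon_\eta\varrho_a,\qquad\E Z_G\le C\varrho_a.
\end{equation}

\emph{Step 4: conditioning and comparison.} Let $\mathcal F_j$ be generated by the set $\{i:U_i\notin I_j^+\}$ and the observations with those indices. Then $\delta_j$ is $\mathcal F_j$-measurable. Given $\mathcal F_j$, the other $n_j$ observations are iid with law $P(\cdot\,|\,U\in I_j^+)$. Consider the $\mathcal F_j$-measurable event
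\[
\mathcal A_j:=\big\{\norm{\delta_j}\le Ar,\ \ |n_j-np_j|\le\sqrt n\,\bar a^{-1/4}\big\}.
\]
Its second condition holds for all $j$ with probability tending to one, by Chebyshev's inequality. It implies $n_j/(np_j)\to1$.

Let $\mathcal V$ be an $\eta$-net of the unit sphere with at most $(3/\eta)^d$ points. For $(v,\tau)\in\mathcal V\times\T_{j,a}$, let
\[
g:=v'D^{-1}(\tau)X\phi_{\tau,h,j},\qquad\bar g:=\kappa^2\,\bar g_{\kappa^{-2}D^{-1}(\tau)v,\;\phi_{\tau,h,j}}.
\]
The number $p$ of pairs satisfies $\ln(2p)\le L:=CH_a\ln(3/\eta)$. Since $a/\eta\le\eta$ for large $n$, each $\bar g$ vanishes off $\{U\in I_j^+\}$. Hence
\[
\G\bar g=S(\bar g)+\frac{n_j-np_j}{\sqrt n\,p_j}\,P\bar g,\qquad S(\bar g):=\frac1{\sqrt n}\sum_{i:\,U_i\in I_j^+}\Big[\bar g(Y_i,X_i)-\frac{P\bar g}{p_j}\Big].
\]
Lemma~\ref{l:inc}(i) gives $|P\bar g|\le P|g|\le Cr=C\sqrt a\,\sigma_a$. So the second term in $\G\bar g$ is $o(\sigma_a)$ on $\mathcal A_j$. Put $\bar Z:=\max_{v,\tau}S(\bar g)$. The net approximates norms within a factor $1-\eta$. By Lemma~\ref{l:trunc} and \eqref{eq:small}, on the intersection of $\mathcal A_j$ with the good event,
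\begin{equation}\label{eq:Zbar}
|Z_{j,h}-\bar Z|\le\epsilon_\eta\varrho_a.
\end{equation}

Now condition on $\mathcal F_j$ alone, and work on $\mathcal A_j$. The summands of $S(\bar g)$ are iid, centered and bounded by $b:=CB_a/\sqrt n$. Their total variance is at most $C\sigma_a^2$. By \eqref{eq:small}, $b\sqrt L=o(\sigma_a)$. The Gaussian vector with the same covariance has coordinates $\mathbb W(g^\circ)$, where
\[
g^\circ:=\sqrt{\frac{n_j}{np_j}}\,\Big[\bar g-\frac{P\bar g}{p_j}\,\I(U\in I_j^+)\Big].
\]
Lemma~\ref{l:comp} shows that $\E[\bar Z|\mathcal F_j]=\E\max\mathbb W(g^\circ)+o(\varrho_a)$. Lemma~\ref{l:trunc} and the bound on $P\bar g$ give $\norm{g^\circ-g}_{L^2(P)}=o(\sigma_a)$. Replacing $g^\circ$ by $g$ therefore changes the expected maximum by $o(\sigma_a\sqrt L)=o(\varrho_a)$. Also $(1-\eta)Z_G\le\max\mathbb W(g)\le Z_G$. In view of \eqref{eq:gauss},
\[
|\E[\bar Z|\mathcal F_j]-q_a(\Gamma_{j,h})|\le\epsilon_\eta\varrho_a.
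\]
Finally, (T) with $x=\eta^2H_a$ gives $|\bar Z-\E[\bar Z|\mathcal F_j]|\le C\eta\varrho_a$, except with conditional probability $2e^{-\eta^2H_a}\le2a^{\eta^2}$. Summed over $j$, $h\in\mathcal H_a$ and the scales, these probabilities are at most $C\eta^{-2}\sum_{a\le\bar a}a^{\eta^2}$, which tends to zero.

Combine these bounds with \eqref{eq:disc}, \eqref{eq:discQ} and \eqref{eq:Zbar}. Letting $n\to\infty$, then $\eta\to0$, then $t\to\infty$, we conclude that
\begin{equation}\label{eq:additive}
\sup_{h\le\bar h_n}\varrho_n^{-1}(h)\,\Big|\sup_{\tau\in\T}\norm{\widehat E_h(\tau)}-\mathcal Q_n(h)\Big|\xrightarrow{p}0.
\end{equation}

\emph{Step 5: the order of $\mathcal Q_n$.} On the good event, Lemma~\ref{l:quant}(iii) gives $\mathcal Q_n(h)\le C\varrho_a$. For the lower bound, fix one level $\tau$ and write $\widetilde\delta=\widetilde\delta(\tau)$. This is an average of iid centered vectors whose projections have bounded fourth moments. So, for a deterministic $\Omega\succeq0$ with $\norm\Omega\le C$,
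\begin{equation}\label{eq:qf}
\E[n\widetilde\delta'\Omega\widetilde\delta]=\tr(\Omega\Sigma(\tau)),\qquad\operatorname{Var}(n\widetilde\delta'\Omega\widetilde\delta)\le C(d+d^2/n)\le Cd.
\end{equation}
Take $\Omega:=\E[\Lambda XX']$ with $\Lambda:=\norm X^2/d$. Then $\E\Lambda^2\le C$, $\norm\Omega\le C$ and $\tr\Omega\ge d/\kappa^2$. We claim that
\[
\lim_{\epsilon\to0}\limsup_{n\to\infty}\Pr\big(\widetilde\delta'\Omega\widetilde\delta<\epsilon d/n\big)=0.
\]
Along subsequences with $d\to\infty$, this follows from \eqref{eq:qf} and $\Sigma(\tau)\succeq c\,\Id$. Along subsequences with bounded $d$, project $\sqrt n\,\widetilde\delta$ on the eigenvectors of $\Omega$ with eigenvalue at least $1/(2\kappa^2)$. There are at least $cd$ of them, and Lyapunov's central limit theorem bounds the limiting probability by $C\sqrt\epsilon$.

Suppose that $\norm\delta\le Ar$ and $\delta'\Omega\delta\ge\epsilon d/n$, and let $u=X'\delta$. Lemma~\ref{l:inc}(iii) and Cauchy-Schwarz give
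\[
\frac{\tr\Gamma_h(\tau,\delta)}d\ge c\,\E\frac{\Lambda u^2}{h+|u|}\ge\frac{c\,(\E\Lambda u^2)^2}{\E[\Lambda u^2(h+|u|)]}\ge c\,\epsilon^2\sigma_a^2.
\]
The same bound then holds for $\norm{\Gamma_h(\tau,\delta)}$. Averaging the two lower bounds in Lemma~\ref{l:quant}(iii) at $\delta=\widetilde\delta$, we get $\mathcal Q_n(h)\ge c\,\epsilon\varrho_a$ for all $h\le\bar h_n$. This proves the second assertion, and the first follows from \eqref{eq:additive}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For fixed $d$, Lemma~\ref{l:quant}(iii) gives $q_\alpha(\Gamma)\sim\sqrt{2\ln(1/\alpha)\norm\Gamma}$ as $\alpha\to0$, uniformly in $\Gamma\ne0$. For fixed $P$, $\sqrt n\,\widetilde\delta$ converges weakly to $W$ in the uniform norm, because the coordinates of $X[\I(U\le\tau)-\tau]$ form Donsker classes. In (a), $2\ln(1/\alpha_n(h))\sim\ln n$ and $\Gamma_h(\tau,\delta)=n^{-1/2}\Gamma_{\sqrt nh}(\tau,\sqrt n\delta)$. The continuous mapping theorem gives the result.

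If $nh^2/d\to\infty$, Lemma~\ref{l:inc}(iii) and Assumption X imply
\[
\sup_{\tau\in\T}\norm{h\Gamma_h(\tau,\widetilde\delta(\tau))-\Gamma_\infty(\tau,\widetilde\delta(\tau))}=o_p(d/n).
\]
This gives (b). In (c), Lemma~\ref{l:quant}(iii) then yields $h\mathcal Q_n^2(h)=\sup_\tau\tr\Gamma_\infty(\tau,\widetilde\delta(\tau))+o_p(d^2/n)$. Now $\tr\Gamma_\infty(\tau,\delta)=d\,\delta'\Omega(\tau)\delta$, where
\[
\Omega(\tau):=\frac{\int k^2}d\,\E\big[f(X'\beta(\tau)|X)\norm{D^{-1}(\tau)X}^2XX'\big].
\]
This matrix is bounded and Lipschitz in $\tau$, and its trace is at least $cd$. Since $d\to\infty$, \eqref{eq:qf} at the points $\tau_j$ and \eqref{eq:freeze} show that $n\widetilde\delta(\tau)'\Omega(\tau)\widetilde\delta(\tau)=\tr(\Omega(\tau)\Sigma(\tau))+o_p(d)$ uniformly in $\tau$. This is (c).
\end{proof}

\subsection{Optimal linearization}

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
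Write $w=w_n$. The identity $n^2w^{2s+3}=d(d+\ln n)$ and the condition $nw^{2s+1}\le1$ imply
\begin{equation}\label{eq:w}
n^{-2/5}\le w\le n^{-1/(2s+1)},\qquad d\le nw^2,\qquad\frac{\sqrt{d(d+\ln n)}}{n\sqrt w}=w^{s+1}.
\end{equation}

\emph{Upper bound.} The family $\psi_\tau=-D_w^{-1}(\tau)X[K_w(X'\beta_w(\tau)-Y)-\tau]$ is admissible for large $\kappa_1$. Let $T$ be the estimator in the theorem, and put $\Delta:=\sup_\tau\norm{T(\tau)-\beta(\tau)-P_n\psi_\tau}$. For $0\le t\le cn$, Theorem~\ref{th:upper} and \eqref{eq:w} show that $T=\widehat\beta_w$ and $\Delta\le C(1+t)w^{s+1}$ with probability at least $1-Ce^{-t}$. Also $\Delta\le C+CP_n\norm X$ always, so $\E\Delta^4\le Cd^2$. Integrate the tail up to $t=cn$ and apply Cauchy-Schwarz to the rest. This gives $\E\Delta^2\le Cw^{2s+2}+Cde^{-cn}\le Cw^{2s+2}$.

\emph{Lower bound: the construction.} Let $c_0\in(0,1]$ be small and put $\epsilon:=c_0w^{s+1}$. Suppose that there is an estimator $T$ such that every $P\in\mathcal P$ has an admissible $\psi$ with
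\begin{equation}\label{eq:hyp}
\E\sup_{\tau\in\T}\norm{T(\tau)-\beta(\tau)-P_n\psi_\tau}^2\le\epsilon^2.
\end{equation}
We derive a contradiction. Constants below do not depend on $c_0$, and a dot denotes a derivative.

Let the first coordinate of $X$ equal one, and let the others be independent random signs. Then $\E XX'=\Id$ and $\norm X^2=d$. For $\norm u\le1$, let $P_u$ be the law under which $e:=Y-X'u$ is independent of $X$ and standard normal, with density $f_0$ and distribution function $F_0$. These laws belong to $\mathcal P$ for large $\kappa$. We write $\E_u$ for expectation under $P_u$.

Fix a smooth even function $\varphi$, supported in $(-1,1)$, that equals one near zero and has $\int\varphi=0$. Take $m\asymp1/w$ points $y_j\in F_0^{-1}(\T)$, spaced $2w$ apart. Set $\tau_j:=F_0(y_j)$ and $\varphi_j(e):=\varphi((e-y_j)/w)$. The $\varphi_j$ have disjoint supports, and $\ln m\asymp\ln n$.

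For a given $u$, \eqref{eq:hyp} lets us write
\begin{equation}\label{eq:dec}
T(\tau_j)=\beta(\tau_j)+P_n\psi_j+\Delta_j,\qquad\E_u\max_j\norm{\Delta_j}^2\le\epsilon^2.
\end{equation}
Here $\beta$ and $\psi_j$ belong to $P_u$, and we regard $\psi_j$ as a function of $(X,e)$. We use \eqref{eq:dec} at one $u$ at a time, so no regularity in $u$ is needed. Let $\langle g\rangle:=\E\int g(X,e)\,de$.

\emph{Step 1: a constraint on the influence function.} For $l\le d$, let $P^{j,l}$ be the law under which $e$ has conditional density $f_0-w^{s+1}x_l\dot\varphi_j$ given $X=x$. The conditional quantiles of $e$ depend on $x$ only through $x_l\in\{-1,1\}$, so they are affine in $x_l$. The perturbation is $O(w^s)$ and has bounded derivatives up to order $s$. Thus $P^{j,l}\in\mathcal P$ for large $\kappa$ and $n$.

Since $\varphi_j=1$ within distance $cw$ of $y_j$, the conditional $\tau_j$-quantile of $e$ is $F_0^{-1}(\tau_j+x_lw^{s+1})$. The derivative of $F_0^{-1}$ exceeds $2$. So the $l$th QR coefficient at level $\tau_j$ is larger under $P^{j,l}$ than under $P_u$, by at least $2w^{s+1}$.

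The likelihood ratio of the sample under $P^{j,l}$ with respect to $P_u$ has second moment at most $(1+Cw^{2s+1})^n\le C$. Hence the mean of $\Delta_j$ under $P^{j,l}$ has norm at most $C\epsilon$. By \eqref{eq:hyp}, the bias of $T(\tau_j)$ under $P^{j,l}$ is at most $\epsilon$. Take the expectation under $P^{j,l}$ of the $l$th coordinate of \eqref{eq:dec}. For small $c_0$,
\[
-w^{s+1}\langle x_l\,\psi_{j,l}\,\dot\varphi_j\rangle\ge2w^{s+1}-C\epsilon\ge w^{s+1}.
\]
Summing over $l$ gives, for every $u$ and $j$,
\begin{equation}\label{eq:steep}
-\langle X'\psi_j\,\dot\varphi_j\rangle\ge d.
\end{equation}

In the next two steps we build vector fields $G(u)$ from $T$ alone, with $\sup_u\norm{G(u)}=o(1)$. Each is the expectation of a sum of terms $T(\tau_j)$ times smooth functions of the residuals $e_i=Y_i-X_i'u$. For given $n$, these functions and their derivatives are bounded. Given the design, the $P_u$ form a Gaussian location family under which $T(\tau_j)$ is integrable. So $G$ is continuously differentiable in the open unit ball, and we may differentiate under the integral. By the divergence theorem, the average of $\operatorname{div}G$ over the ball of radius $1/2$ is at most $2d\sup\norm G$. For large $n$, it follows that
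\begin{equation}\label{eq:div}
\operatorname{div}G(u)\le d/2\quad\text{for some }u.
\end{equation}

\emph{Step 2: the contribution of the dimension.} Let $\chi:=\varphi_1/f_0$. Then $\E_u\chi(e)=0$ and $\E_u\chi^2(e)\le Cw$. Define
\[
\Upsilon:=\sum_{i=1}^nX_iX_i'\chi(e_i),\qquad G(u):=d^{-1}\,\E_u[\Upsilon\,T(\tau_1)].
\]
For a unit vector $v$, we have $\E_u\norm{\Upsilon v}^2\le Cndw$. Also $P_u\norm{\psi_1}^2\le\kappa_1d$. By \eqref{eq:dec} and Cauchy-Schwarz,
\[
|v'G(u)|\le d^{-1}\big|P_u[(v'X)(X'\psi_1)\chi]\big|+C\epsilon\sqrt{nw/d}\le C\sqrt{\kappa_1w}+C\epsilon\sqrt{nw}.
\]
This is $o(1)$, since $\epsilon\sqrt{nw}\le w\sqrt{nw^{2s+1}}\le w$.

Differentiating and using $\norm{X_i}^2=d$, we find $\operatorname{div}G(u)=\E_u[(V_1+V_2)'T(\tau_1)]$, where
\[
V_1:=-\sum_iX_i\frac{\dot\varphi_1(e_i)}{f_0(e_i)},\qquad V_2:=\frac1d\sum_{i\ne l}X_i(X_i'X_l)\,\chi(e_i)\,e_l.
\]
Both have mean zero. The second is a degenerate U-statistic, so it is orthogonal to $P_n\psi_1$. For the first, \eqref{eq:steep} gives $\E_u[V_1'P_n\psi_1]=-\langle X'\psi_1\dot\varphi_1\rangle\ge d$. Moreover $\E_u\norm{V_2}^2\le Cn^2w$, and $\E_u\norm{V_1}^2\le Cnd/w\le Cn^2w$ by \eqref{eq:w}. Hence $\operatorname{div}G(u)\ge d-C\epsilon n\sqrt w$ for all $u$. By \eqref{eq:div},
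\begin{equation}\label{eq:low1}
\epsilon\ge\frac{c\,d}{n\sqrt w}.
\end{equation}

\emph{Step 3: the contribution of the supremum over levels.} Let $\lambda^2:=c_1\ln m/(nw)$, with $c_1$ small. By \eqref{eq:w}, both $\lambda^2/w$ and $n\lambda^4$ tend to zero. The functions $f_j:=f_0+\lambda\varphi_j$ are densities for large $n$. They serve only as weights and need not define laws in $\mathcal P$. For $j=0,\dots,m$, put
\[
\Lambda_j:=\prod_{i=1}^n\frac{f_j(e_i)}{f_0(e_i)},\qquad\Xi_j:=-\sum_{i=1}^nX_i\frac{\dot f_j(e_i)}{f_j(e_i)}.
\]
Let $j,l\ge1$. Then $\E_u\Lambda_j\Lambda_l=1$ if $j\ne l$, and $\E_u\Lambda_j^2\le(1+C\lambda^2w)^n\le m$ for small $c_1$.

Weighting $P_u$ by $\Lambda_j\Lambda_l$ and normalizing makes the $e_i$ iid, independent of the design, with density proportional to $f_jf_l/f_0$. Under this density, $\dot f_j/f_j$ has second moment at most $C(1+\lambda^2/w)\le C$. Its mean is $O(\lambda^2)$, because $\int e\,\varphi_l(e)\,de=0$ and
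\[
\int\frac{\dot f_jf_l}{f_0}=-\lambda\int e\,\varphi_l(e)\,de+\lambda^2\int\frac{\dot\varphi_j\varphi_l}{f_0}.
\]
Therefore $\E_u[\Lambda_j\Lambda_l\norm{\Xi_j}^2]\le C(nd+n^2\lambda^4)\,\E_u\Lambda_j\Lambda_l\le Cnd\,\E_u\Lambda_j\Lambda_l$. Summing over $j$ and $l$ gives
\begin{equation}\label{eq:mix}
\E_u\Big(\frac1m\sum_{j=1}^m\Lambda_j\Big)^2\le2,\qquad\E_u\Big(\frac1m\sum_{j=1}^m\Lambda_j\norm{\Xi_j}\Big)^2\le Cnd.
\end{equation}

Now take
\[
G(u):=\frac1{m\lambda}\sum_{j=1}^m\E_u[(\Lambda_j-1)\,T(\tau_j)].
\]
By \eqref{eq:dec} and \eqref{eq:mix},
\[
\norm{G(u)}\le\max_j\norm{\langle\psi_j\varphi_j\rangle}+C\epsilon/\lambda\le C\sqrt{\kappa_1w}+C\epsilon\sqrt{nw}=o(1).
\]
The divergence of this field is
\[
\operatorname{div}G(u)=\frac1{m\lambda}\sum_{j=1}^m\E_u\big[(\Lambda_j\Xi_j-\Xi_0)'\,T(\tau_j)\big].
\]
Insert \eqref{eq:dec}. The constant $\beta(\tau_j)$ contributes nothing, because scores have mean zero. By \eqref{eq:steep}, the linear part satisfies
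\[
\E_u[(\Lambda_j\Xi_j-\Xi_0)'P_n\psi_j]=-\langle X'\psi_j(\dot f_j-\dot f_0)\rangle\ge\lambda d.
\]
The terms $\Delta_j$ contribute at most $C\epsilon\sqrt{nd}/\lambda$ in absolute value, by \eqref{eq:mix} and $\E_u\norm{\Xi_0}^2=nd$. So $\operatorname{div}G(u)\ge d-C\epsilon\sqrt{nd}/\lambda$ for all $u$, and \eqref{eq:div} gives
\begin{equation}\label{eq:low2}
\epsilon\ge c\lambda\sqrt{d/n}\ge\frac{c\sqrt{d\ln n}}{n\sqrt w}.
\end{equation}

By \eqref{eq:w}, \eqref{eq:low1} and \eqref{eq:low2}, we have $\epsilon\ge cw^{s+1}$, with $c$ independent of $c_0$. This is a contradiction once $c_0<c$.
\end{proof}

\section{Technical proofs}

\begin{proof}[Proof of Lemma~\ref{l:pop}]
Let $y$ lie between $x'\beta(\underline\tau)$ and $x'\beta(\bar\tau)$, and put $\tau=F(y|x)\in\T$. The density is continuous and positive at $x'\beta(\tau)$, so $y=x'\beta(\tau)$. Thus $f(\cdot|x)\ge1/\kappa$ over the whole range, and $x'\beta(\tau)$ is $\kappa$-Lipschitz in $\tau$. The rest of (i) follows from Assumptions X and Q.

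Next,
\[
R_h^{(1)}(b;\tau)=\E\,X\Big[\int F(X'b-hz|X)k(z)\,dz-\tau\Big],\qquad R_h^{(2)}(b;\tau)=\E\,XX'\!\int f(X'b-hz|X)k(z)\,dz.
\]
Since $f$ is Lipschitz and projections of $X$ have bounded third moments, $R_h^{(2)}$ is $C$-Lipschitz in $b$ and $\norm{R_h^{(2)}-R_0^{(2)}}\le Ch$. This gives (ii) for small $\nu$ and $c$.

By (ii) and convexity, $R_0(b;\tau)-R_0(\beta(\tau);\tau)\ge\nu^2/(4\kappa^2)$ when $\norm{b-\beta(\tau)}\ge\nu$. By \eqref{eq:close}, for small $h$ all minimizers of $R_h$ lie inside that ball, where $R_h$ is strongly convex. So $\beta_h(\tau)$ is unique and $\norm{\beta_h(\tau)-\beta(\tau)}\le C\norm{R_h^{(1)}(\beta(\tau);\tau)}$. The $s$th derivative of $F(\cdot|x)$ is Lipschitz, so Taylor's formula and Assumption K bound the last norm by $Ch^{s+1}$. The bound on $D_h-D$ follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:inc}]
We have $\gamma_h(y,u)=\int[\I(hz\le y+u)-\I(hz\le y)]k(z)\,dz$. As a function of $y$, the bracket is, up to sign, the indicator of an interval of length $|u|$ with endpoint $hz$. Hence
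\[
\int|\gamma_h(y,u)|\,dy\le C|u|,\qquad\int|y\,\gamma_h(y,u)|\,dy\le C|u|(h+|u|).
\]
Since $k$ is bounded and integrable, $|\gamma_h|\le C\min(1,|u|/h)$. Either $h\ge a/4$ or $r\ge a/4$, so $|\gamma_h|\le C\min(1,Vr/a)$. This proves (i).

Let $\widehat k$ be the Fourier transform of $k$. It is Lipschitz, $\widehat k(0)=1$, and bounded variation gives $|\widehat k(\xi)|\le C/(1+|\xi|)$. The transform of $\gamma_h(\cdot+y_*,u)$ is
\[
e^{i\xi y_*}\,\widehat k(h\xi)\,\frac{e^{i\xi u}-1}{i\xi}.
\]
Its modulus is at most $CVr/[(1+h|\xi|)(1+r|\xi|)]\le CVr/(1+a|\xi|)$. Changing one factor at a time shows that the two transforms in (ii) differ by at most $C\epsilon V^2r(1+a|\xi|)$. By Plancherel's identity, the integral in (ii) is at most
\[
\frac{CV^4r^2}a\int_1^\infty\min(x^{-2},\epsilon^2x^2)\,dx\le C\sqrt\epsilon\,V^4r^2/a.
\]
The same identity gives $\omega_h(u)=(2/\pi)\int|\widehat k(h\xi)|^2\,\xi^{-2}\sin^2(\xi u/2)\,d\xi$. Restricting the integral to $|\xi|\le c/(h+|u|)$ yields the lower bound in (iii). The other claims follow from this formula by a change of variables and dominated convergence.
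\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:trunc}]
For a unit vector $v$,
\[
\E\exp\big\{(2|v'X|-M)_+/(2\kappa)\big\}\le1+2e^{-M/(2\kappa)}=1+2r^8.
\]
By Markov's inequality, $P_n(2|v'X|-M)_+>8\kappa r^2$ has probability at most $\exp(-4nr^2+2nr^8)\le e^{-2(d+t)}$. Take a union bound over a $1/2$-net $\mathcal V$ of the sphere with at most $5^d$ points. The unit ball lies in the convex hull of $2\mathcal V$, and $v\mapsto P_n(|v'X|-M)_+$ is convex. So $\Pr(\mathcal E)\ge1-e^{-t}$.

By Lemma~\ref{l:inc}(i), each $\phi\in\Phi_a$ satisfies $|\phi|\le C\min\{1,\mu_a(1+|v_\phi'X|)\}$, where $v_\phi=\delta/(Ar)$. For $a=0$, take $v_\phi=0$. The outer clipping in $\bar g_{v,\phi}$ can therefore act only when $|v_\phi'X|>2M$. In that case it removes at most $CM\le C(|v_\phi'X|-M)_+$. Hence
\[
|v'X\phi-\bar g_{v,\phi}|\le C(|v'X|-M)_++C(|v_\phi'X|-M)_+.
\]
Both remaining claims follow, since $\E(|v'X|-M)_+^2\le Ce^{-M/\kappa}=Cr^{16}$.
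\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:osc}]
(i) For a scale $a$, condition on $X$, use $f\le\kappa$, and apply Lemma~\ref{l:inc} with
\[
V=1+\frac{|X'\delta|+|X'\delta_*|}r+\frac{|X'(b-b_*)|}{\epsilon a}+\frac{|X'(\delta-\delta_*)|}{\epsilon r}.
\]
This variable has bounded moments. A change of interval contributes at most $C(r/a)^2|I\triangle I_*|\le C\epsilon\sigma_a^2$ to the squared seminorm, because $U$ is independent of $X$. For $a=0$, use instead the boundedness of $K_h$ and $\int|K_h(y)-K_{h_*}(y+y_*)|\,dy\le C(|y_*|+|h-h_*|)$.

(ii) We prove the second bound for $0<\epsilon\le C$. The first is the case $\phi_*=0$. Drop the index $a$, and let
\[
\mathcal G:=\{\bar g_{v,\phi}-\bar g_{v,\phi_*}:\ \norm v\le1,\ \norm{\phi-\phi_*}_X\le\epsilon\sigma\}.
\]
By Lemma~\ref{l:trunc} and \eqref{eq:small}, it suffices to bound $\sup_{\mathcal G}|\G g|$. We use two entropy estimates.

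Clipping is a contraction, so $\norm{\bar g_{v,\phi}-\bar g_{v_*,\phi_*}}_{L^2(P)}\le C\sigma\norm{v-v_*}+\norm{\phi-\phi_*}_X$. In particular, $\mathcal G$ has $L^2(P)$-radius at most $\epsilon\sigma$. Since $\beta(\cdot)$ is Lipschitz, $\mathcal B_a$ is covered by $C/a$ balls of radius $2a$. Thus, for $\eta\in(0,1]$, every member of $\Phi_a$ is $\eta$-close to one of $a^{-3}(C/\eta)^{Cd}$ members. For $\Phi_0$ the factor $a^{-3}$ is absent. By (i),
\begin{equation}\label{eq:ent1}
\ln2N(y,\mathcal G,L^2(P))\le CH\ln(e+\sigma/y).
\end{equation}

For the second estimate, note that $K_1$ is a difference of two bounded monotone functions, and that $K_0$ and $[\cdot]_M$ are monotone. Their arguments $(x'b-y)/h$, $x'b-y$ and $v'x$ lie in a vector space of dimension $d+1$. Monotone transforms of such a space are VC-subgraph classes of index $O(d)$, with uniform covering numbers at most $(C/\eta)^{Cd}$ at relative radius $\eta$ (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18). Bounds of this form are preserved by sums, by products of bounded classes and by clipping. Since $B\ge rM$,
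\begin{equation}\label{eq:ent2}
\sup_QN(\eta B,\mathcal G,L^2(Q))\le\big(C/(r\eta)\big)^{Cd}\qquad(0<\eta\le1).
\end{equation}

Put $y_0:=B\sqrt{HM/n}$, which lies in $[Br,B]$ for small $r$. Chain through $L^2(P)$-nets of $\mathcal G$ at dyadic radii $y$, from $\epsilon\sigma$ down to $y_0$. There are no such steps if $\epsilon\sigma\le y_0$. By Bernstein's inequality, the expected maximum over the links at radius $y$ is at most
\[
Cy\sqrt{\ln2N(y)}+CB\ln2N(y)/\sqrt n.
\]
By \eqref{eq:ent2}, $\ln2N(y)\le CHM$ for $y\ge y_0$, so the second term is at most a multiple of the first. By \eqref{eq:ent1}, the links contribute at most $C\sqrt\epsilon\,\sigma\sqrt H$ in total.

What remains is a class of differences of radius at most $2y_0$, which also satisfies \eqref{eq:ent2}. By (M), it contributes at most $Cy_0\sqrt{HM}+CBHM/\sqrt n\le CBHM/\sqrt n$. Finally, apply (T) with $x=H$. With probability at least $1-2e^{-H}$,
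\[
\sup_{\mathcal G}|\G g|\le C\sqrt\epsilon\,\sigma\sqrt H+CBHM/\sqrt n\le C(\sqrt\epsilon+r^{1/4})\,\sigma\sqrt H,
\]
where the last step is \eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:comp}]
Let $\lambda:=(L/(b\sigma^2))^{1/3}$, so that $\lambda b\le1$. The function $\Theta(z):=\lambda^{-1}\ln\sum_je^{\lambda z_j}$ is within $L/\lambda$ of $\max_jz_j$. Its partial derivatives $\pi_j(z)$ are probability weights, and its third derivative is $\lambda^2$ times a third joint cumulant under these weights. So
\[
|\nabla^3\Theta(z)[x,x,y]|\le C\lambda^2\sum_j\pi_j(z)(|x_j|^3+|y_j|^3).
\]
Also $\pi_j(z+x)\le e^2\pi_j(z)$ when $\max_j|x_j|\le b$.

Take $G$ independent of the $\xi_i$, and let $\xi$ be a further independent copy of $\xi_1$. Put $S(\theta):=\sqrt\theta\,S+\sqrt{1-\theta}\,G$. Gaussian integration by parts gives
\[
\frac d{d\theta}\E\,\Theta(S(\theta))=\frac12\sum_{i=1}^N\E\Big\{\theta^{-1/2}\nabla\Theta(S(\theta))[\xi_i]-\nabla^2\Theta(S(\theta))[\xi,\xi]\Big\}.
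\]
Expand the $i$th term around $S^{(i)}:=S(\theta)-\sqrt\theta\,\xi_i$, which is independent of $(\xi_i,\xi)$. The first-order term has mean zero, and the second-order terms cancel in expectation. The rest is at most
\[
C\lambda^2\sum_j\E\pi_j(S^{(i)})\,\E|\xi_{1j}|^3\le C\lambda^2b\sigma^2/N.
\]
The expected maxima therefore differ by at most $2L/\lambda+C\lambda^2b\sigma^2\le C(b\sigma^2L^2)^{1/3}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:quant}]
Let $\zeta\sim\mathcal N(0,\Id)$. The map $\zeta\mapsto\norm{\Gamma^{1/2}\zeta}$ is $\norm\Gamma^{1/2}$-Lipschitz. Part (i) follows from (G), because the derivative of $z_\alpha$ with respect to $\ln(1/\alpha)$ is Mills' ratio, which is bounded for $\alpha\le1/2$.

For (ii), recall that $\norm{\Gamma^{1/2}-\Gamma_*^{1/2}}\le\norm{\Gamma-\Gamma_*}^{1/2}$. Also $\norm\zeta\le C\sqrt{d+\ln(1/\alpha)}$ with probability at least $1-\alpha/2$. Hence
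\[
q_\alpha(\Gamma)\le q_{\alpha/2}(\Gamma_*)+C\norm{\Gamma-\Gamma_*}^{1/2}\sqrt{d+\ln(1/\alpha)}.
\]
Apply (i), and then exchange $\Gamma$ and $\Gamma_*$.

For (iii), projecting on a leading eigenvector gives $q_\alpha(\Gamma)\ge z_\alpha\norm\Gamma^{1/2}$. By (G), the median of $\norm{\Gamma^{1/2}\zeta}$ is within $\norm\Gamma^{1/2}$ of its $L^2$-norm $\sqrt{\tr\Gamma}$. Again by (G), $q_\alpha(\Gamma)$ exceeds the median by an amount between $0$ and $z_\alpha\norm\Gamma^{1/2}$. This gives the other two bounds.
\end{proof}

\end{document}
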